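# The Sample Complexity of Learning Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that releases encoded data wants the encoding to be fair for whoever uses it, and to lose no more information than fairness requires. Existing distribution-free certificates restrict the encoder, by adding noise or by allowing it few outputs. We show that the number of samples needed is determined by the downstream processors alone. For every class of processors, every feature space and every bounded loss, we learn a randomized, attribute-aware encoder whose loss exceeds that of the best of all fair encoders by $O(n^{-1/2})$. Its demographic disparity is at most a constant times the uniform convergence rate of the class, and this is optimal for every class. Processors of VC dimension $v$ therefore require $\Theta(v/\varepsilon^2)$ samples, whatever the dimension of the data. A single encoder can give every $b$-bit program disparity $O(\sqrt{b/n})$, simultaneously for all $b$. We also determine the price of $\varepsilon$-fairness against all measurable processors. On every bounded convex feature set, the minimax excess reconstruction error is, up to universal constants, the squared radius of the best covering by $\lceil n\varepsilon^2\rceil$ balls.

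## 1 Introduction

A **data controller** often hands personal records to a **data processor** without knowing which model will be trained on them. Fair representation learning [2, 3, 4] lets the controller release an encoding of each record, chosen so that models built on it treat the protected groups alike. The controller must choose the encoder from a finite sample, while the guarantee must hold for new individuals and for processors that arrive later.

Gitiaux and Rangwala [1] asked when the fairness of a *given* encoder can be certified against all processors. They tied this to the $\chi^2$ mutual information between features and representations, and they bounded that quantity by adding Gaussian noise. They closed by asking how other mechanisms compare in accuracy. A certificate does not settle that question, since a constant encoder has a perfect one. *We determine how many samples the controller needs to learn an encoder that is fair and as accurate as any fair encoder can be.*

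This may seem impossible without limiting the encoders, because the class of all measurable encoders overfits any sample. Our main result is that no limit is needed. Let $r_n(\mathcal F)$ be the worst-case rate at which empirical means converge uniformly over a class $\mathcal F$ of processors. The optimal disparity of a learner that competes with all fair encoders is $\Theta(r_n(\mathcal F))$, with universal constants. Finding an optimal encoder thus takes no more data, up to a constant, than the usual plug-in audit of a single encoder.

The learner fits no parametric map. To encode an individual, it inserts that individual into a random half of the sample. It then computes the best fair assignment of representations for this batch and releases the individual's own representation.

The table lists our results for four kinds of guarantee. Excess loss is measured against the best perfectly fair encoder. The first two rows hold for every feature space and bounded loss. The last two are stated here for squared error on a ball in $\mathbb R^d$.

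| Processors covered | Disparity | Excess loss | Result |
|---|---|---|---|
| A known class $\mathcal F$ | $\Theta(r_n(\mathcal F))$ | $O(n^{-1/2})$ | Theorems 2.1, 2.2 |
| Every program, of any length $b$ | $O(\sqrt{b/n})$ | $O(n^{-1/2})$ | Corollary 2.2 |
| Every class $\mathcal F$, not told to the learner | $O(r_n(\mathcal F))$ | $\Theta_d(n^{-2/d})$ for $d\ge5$ | Theorem 3.2 |
| All measurable processors at once | $\varepsilon$ | $\Theta(\lceil n\varepsilon^2\rceil^{-2/d})$ | Theorem 3.1 |

These encoders are randomized and see the sensitive attribute. Section 4 treats encoders that do not see it. There the error in predicting the attribute enters the bound, and we show that it must.

**Related work.** Fair normalizing flows [6] give guarantees that depend on accurate density estimates. FARE [5] gives distribution-free certificates for encoders with finitely many outputs, and Hore and Barber [7] give them for a blurred total variation distance. These certificates, like those of [1], do not compare the loss with that of the best fair encoder.

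The population trade-off between fairness and distortion is formulated in [8, 9], and its connection with optimal transport is developed in [10]. Consistent out-of-sample transport maps appear in [11]. Finite-sample comparisons with the optimum are known for scalar predictions [12] and for finitely many class labels [13]. Nietert and Goldfeld [14] learn stochastic transport maps by rounding to a grid, with dimension-dependent Wasserstein error. Our quantized learner in Theorem 3.1 shares the use of finitely many cells with [5, 14].

For a finite class $\mathcal F$, a bound of order $\sqrt{\log|\mathcal F|/n}$ can also be derived from online primal-dual methods [15]. Their analysis rests on regret. For infinite classes it leads to sequential complexities [16], which give nothing even for thresholds on the line. To our knowledge, no earlier result treats general classes or characterizes the optimal rate.

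Our method combines several known ideas. Solving a problem that includes the test point goes back to leave-one-out prediction [17], and it is used for online packing in [18] and for rank-based fair regression in [12]. Averaging over resamples is bagging [19], which has yielded sharp bounds in classification [20, 21]. The double counting in Lemma 6.1 is the identity between leave-$p$-out cross-validation and averaged leave-one-out cross-validation [22, Theorem 2.1]. Cornec [23] uses cross-validation to bound the risk of subsample averages. We apply the identity to measures, in a supremum norm, where it carries a whole family of constraints from the batch to the population.

## 2 Learning Fair Representations

### 2.1 Background

The feature space $\mathcal X$ and the representation space $\mathcal Z$ are standard Borel spaces. Group $s\in\{0,1\}$ has an unknown feature distribution $\mu_s$, and we write $\mu=(\mu_0,\mu_1)$. An *encoder* $t=(t_0,t_1)$ is a pair of Markov kernels from $\mathcal X$ to $\mathcal Z$. An individual $(x,s)$ receives a draw from $t_s(x)$, so the representations of group $s$ have law $\mu_st_s$. For a known Borel loss $\ell:\mathcal X\times\mathcal Z\to[0,1]$, let
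$$
\mathcal L(t)=\frac12\sum_{s=0,1}\mathbb E_{X\sim\mu_s,\;Z\sim t_s(X)}\,\ell(X,Z).
$$

A *processor* is a Borel function $f:\mathcal Z\to[0,1]$. For a class $\mathcal F$ of processors and a signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$. We take classes to be countable. As usual, this also covers any class whose members are pointwise limits of sequences from a countable subclass.

**Definition 2.1 (Disparity).** The demographic disparities of a processor and of a class are
$$
\Delta(f,t)=\Big|\int f\,d(\mu_1t_1-\mu_0t_0)\Big|,\qquad \Delta_{\mathcal F}(t)=\|\mu_1t_1-\mu_0t_0\|_{\mathcal F}.
$$
The supremum over all processors is the total variation distance, denoted $\Delta^*(t)$.

**Definition 2.2 (Optimal loss).** For $\alpha\ge0$,
$$
\mathcal L_\alpha(\mathcal F)=\inf\{\mathcal L(t):\Delta_{\mathcal F}(t)\le\alpha\},\qquad \mathcal L^\perp=\inf\{\mathcal L(t):\Delta^*(t)=0\}.
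$$

Both infima range over all encoders, and $\mathcal L_\alpha(\mathcal F)\le\mathcal L^\perp$. The benchmark also accounts for decoders. Suppose that $\mathcal Z=\mathcal X$ and that $\ell$ is a reconstruction loss. An autoencoder $(t,g)$ with any latent space and $\Delta^*(t)\le\alpha$ yields the encoder $g\circ t$, which has the same loss and $\Delta_{\mathcal F}(g\circ t)\le\alpha$. Hence $\mathcal L_\alpha(\mathcal F)$ is at most the loss of every such autoencoder.

**Definition 2.3 (Uniform convergence rate).** With $Q_n$ the empirical measure of $n$ independent draws from $Q$,
$$
r_n(\mathcal F)=\sup_Q\mathbb E\|Q_n-Q\|_{\mathcal F}.
$$

The sample $\mathcal D_n=(x_{s,i})$ consists of $n$ independent draws from each group. A *learner* maps it, possibly at random, to an encoder $\hat t$. In $\mathbb E\,\Delta_{\mathcal F}(\hat t)$ the supremum is inside the expectation, so the processor may be chosen with full knowledge of $\mu$, $\mathcal D_n$ and $\hat t$. The letters $c$ and $C$ denote positive universal constants.

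### 2.2 Necessary Condition

A learner can always be fair by discarding the data. Our first result says that even a crude accuracy requirement forces a disparity of order $r_n(\mathcal F)$.

**Theorem 2.1.** *Let $\mathcal F$ be any class and $n\ge1$. Take $\mathcal X=\mathcal Z$ and $\ell(x,z)=\mathbf 1\{x\ne z\}$. If a learner satisfies $\mathbb E\,\mathcal L(\hat t)\le\mathcal L^\perp+1/200$ for every $\mu$, then for some $\mu$,*
$$
\mathbb E\,\Delta_{\mathcal F}(\hat t)\ge10^{-4}\,r_n(\mathcal F).
$$

The proof hides a small random imbalance between the groups on points where $\mathcal F$ is richest. The learner sees few of these points, and it cannot alter many of the others without a large loss.

### 2.3 Sufficient Condition

Let $k=\lceil n/2\rceil$. A *batch* is an array $B=(b_{s,j})\in\mathcal X^{2\times k}$ with one row per group. Given a nonempty Borel set $\mathcal C\subset\mathcal Z^{2\times k}$ of admissible assignments, consider the batch problem
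$$
V(B)=\inf_{z\in\mathcal C}\ \frac1{2k}\sum_{s,j}\ell(b_{s,j},z_{s,j}).\tag{1}
$$
Let $A(B)\in\mathcal C$ be a minimizer, or a near-minimizer if the infimum is not attained.

**Definition 2.4 (Insertion encoder).** To encode $(x,s)$:

1. Form a batch from $k$ sample points of each group, drawn in random order without replacement.
2. Draw $J$ uniformly from $\{1,\dots,k\}$ and overwrite entry $(s,J)$ with $x$.
3. Apply $A$ to the resulting batch and release entry $(s,J)$ of its output.

The random choices are made afresh for each individual and are not released. For a class $\mathcal F$ and a target $\alpha$, we use
$$
\mathcal C=\Big\{z:\ \Big\|\frac1k\sum_{j=1}^k(\delta_{z_{1,j}}-\delta_{z_{0,j}})\Big\|_{\mathcal F}\le\alpha+4r_k(\mathcal F)\Big\},\tag{2}
$$
where $\delta_z$ is a point mass. This set contains every constant array.

**Theorem 2.2.** *For all $\mathcal X,\mathcal Z,\ell,\mathcal F,\alpha,n$ and $\mu$, the insertion encoder with constraint (2) satisfies*
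$$
\mathbb E\,\Delta_{\mathcal F}(\hat t)\le\alpha+12\,r_n(\mathcal F),\qquad
\mathbb E\,\mathcal L(\hat t)\le\mathcal L_\alpha(\mathcal F)+\sqrt{2/n}.
$$
*For $\beta\in(0,1)$, each bound also holds without the expectation, with probability at least $1-\beta$, after adding $2\sqrt{\log(1/\beta)/n}$ to its right side.*

The map $A$ may be discontinuous and unstable, and it may fit its batch perfectly. To see why this does no harm, average its output over all batches in the sample and all positions. Grouped by batch, this is an average of fair assignments, so it is fair. Grouped by the *other* members of the batch, it is an average of held-out evaluations, each on about $n/2$ independent points. So it is also close to the population law of the representation.

Theorems 2.1 and 2.2 match for every class.

**Corollary 2.1.** *Let $n_{\mathcal F}(\varepsilon)$ be the least $n$ such that, for every feature space and loss, some learner has $\mathbb E\,\Delta_{\mathcal F}(\hat t)\le\varepsilon$ and $\mathbb E\,\mathcal L(\hat t)\le\mathcal L_0(\mathcal F)+\varepsilon$ for all $\mu$.*

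1. *$n_{\mathcal F}(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $\mathcal F$ has finite fat-shattering dimension at every scale.*
2. *If $\mathcal F$ consists of binary classifiers and has VC dimension $v\ge2$, then $n_{\mathcal F}(\varepsilon)=\Theta(v/\varepsilon^2)$ for $\varepsilon\le c$.*

The controller need not fix a bound on the complexity of the processors in advance.

**Corollary 2.2.** *Let $\mathcal F$ be a countable class with description lengths $b(f)$ satisfying $\sum_f2^{-b(f)}\le1$. There is an insertion encoder with $\mathbb E\,\mathcal L(\hat t)\le\mathcal L_\alpha(\mathcal F)+\sqrt{2/n}$ such that, with probability at least $1-\beta$,*
$$
\Delta(f,\hat t)\le\alpha+4\sqrt{\frac{b(f)+\log(4/\beta)}n}\qquad\text{for all }f\in\mathcal F.
$$

One may take $\mathcal F$ to be all classifiers computed by programs in a fixed prefix-free language. This is a statement about samples. We make no claim that (1) can be solved efficiently for a general class.

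## 3 Fairness for Unrestricted Processors

### 3.1 Optimal Smoothed Representations

Theorem 2.2 also applies to the architecture of [1]. The encoder outputs $u\in\mathbb R^d$ with $\|u\|\le R$, the controller releases $u+\sigma G$ with $G\sim\mathcal N(0,I_d)$, and $\ell(x,u)\in[0,1]$ is the expected loss of a fixed decoder.

**Corollary 3.1.** *In this setting there is a learner whose released representation satisfies*
$$
\mathbb E\,\Delta^*\le\alpha+6\exp\Big(\frac{R^2}{2\sigma^2}\Big)n^{-1/2}.
$$
*Its expected loss exceeds by at most $\sqrt{2/n}$ the loss of every encoder into the same ball whose released representation has $\Delta^*\le\alpha$.*

Thus the rate obtained in [1] for certifying one smoothed encoder suffices for learning the best one.

### 3.2 The Price of Fairness against All Processors

We next ask how much accuracy *any* mechanism must give up in order to control $\Delta^*$. For the rest of this section, $\mathcal X=\mathcal Z$ is a closed convex set of diameter $1$ in a separable Hilbert space, and $\ell(x,z)=\|x-z\|^2$. The covering radii of $\mathcal X$ are
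$$
e_N=\inf_{c_1,\dots,c_N\in\mathcal X}\ \sup_{x\in\mathcal X}\ \min_i\|x-c_i\|.
$$

**Theorem 3.1.** *Let $n\ge1$, $0<\varepsilon\le1/256$ and $N=\lceil n\varepsilon^2\rceil$. Then*
$$
c\,e_N^2\ \le\ \inf_{\hat t}\ \sup_\mu\big(\mathbb E\,\mathcal L(\hat t)-\mathcal L^\perp\big)\ \le\ C\,e_N^2,
$$
*where the infimum is over learners with $\mathbb E\,\Delta^*(\hat t)\le\varepsilon$ for every $\mu$.*

The upper bound is attained by an insertion encoder with about $n\varepsilon^2$ codewords. The lower bound covers every latent space, noise distribution and learned decoder, because decoding cannot increase $\Delta^*$. For this loss and in the minimax sense, the theorem answers the closing question of [1]: no mechanism improves on quantization by more than a constant factor.

**Example.** For a ball in $\mathbb R^d$, comparing volumes gives $\frac12N^{-1/d}\le e_N\le2N^{-1/d}$. Making the excess loss smaller than a sufficiently small constant then takes exponentially many samples in $d$. Against a class of VC dimension $v$, it takes $O(v/\varepsilon^2)$.

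### 3.3 Known versus Unknown Classes

Between these two regimes, the processors may belong to a simple class that the controller does not know. Let $\mathcal C$ consist of the arrays whose two rows are permutations of each other. Problem (1) is then solved by finding a minimum-cost perfect matching between the groups and sending each pair to its midpoint. We call the resulting insertion encoder the *matching encoder*. It solves one $k\times k$ assignment problem per individual.

**Theorem 3.2.**

1. *For every $\mu$ and every class $\mathcal F$, the matching encoder has $\mathbb E\,\Delta_{\mathcal F}(\hat t)\le4r_n(\mathcal F)$. If $\mathcal X\subset\mathbb R^d$ with $d\ge5$, it also has $\mathbb E\,\mathcal L(\hat t)\le\mathcal L^\perp+C_dn^{-2/d}$, where $C_d$ depends only on $d$.*
2. *Suppose that a learner has $\mathbb E\,\Delta(f,\hat t)\le1/256$ for every $\mu$ and every fixed binary classifier $f$. Then $\mathbb E\,\mathcal L(\hat t)\ge\mathcal L^\perp+c\,e_n^2$ for some $\mu$.*

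On a ball of dimension $d\ge5$ the two parts match. The matching encoder needs no information bottleneck. If $\mu_0$ and $\mu_1$ are atomless, then given the sample its output is atomless, while its output on any one individual has finite support. Its $\chi^2$ mutual information is therefore infinite.

## 4 Encoders without the Sensitive Attribute

We return to general $\mathcal X,\mathcal Z,\ell$. An encoder is *blind* if $t_0=t_1$. Let $\mathcal L^{\rm bl}_\alpha(\mathcal F)$ be the optimal loss among blind encoders with $\Delta_{\mathcal F}\le\alpha$. Put
$$
\bar\mu=\frac{\mu_0+\mu_1}2,\qquad w=\frac{d(\mu_1-\mu_0)}{d(\mu_1+\mu_0)}.
$$
Then $(1+w(x))/2$ is the posterior probability of group $1$ under equal priors.

**Theorem 4.1.** *Let $n\ge2$ and $\kappa\in[0,1]$.*

1. *Given a Borel score $\hat w:\mathcal X\to[-1,1]$, there is a learner of blind encoders such that, whenever $\|\hat w-w\|_{L^1(\bar\mu)}\le\kappa$,*
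$$
\mathbb E\,\Delta_{\mathcal F}(\hat t)\le\alpha+4\kappa+32\,r_n(\mathcal F)+C\sqrt{\frac{\log n}n},\qquad \mathbb E\,\mathcal L(\hat t)\le\mathcal L^{\rm bl}_\alpha(\mathcal F)+\frac2n.
$$
2. *There are finite spaces, a loss, a score and a one-element class $\mathcal F$ such that every learner of blind encoders has, for some $\mu$ with $\|\hat w-w\|_{L^1(\bar\mu)}\le\kappa$,*
$$
\mathbb E\big[\mathcal L(\hat t)-\mathcal L^{\rm bl}_0(\mathcal F)+\tfrac12\Delta_{\mathcal F}(\hat t)\big]\ge\kappa/9.
$$

Here too, the complexity of the competing encoders does not appear.

## 5 Conclusion

For attribute-aware encoders, an optimal fair representation can be learned exactly when empirical means converge uniformly over the downstream processors, and at the same rate. A curse of dimension appears when the guarantee must be uniform over arbitrarily complex processors. For squared error and total variation fairness, its size is given by the covering radii of the feature set.

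The main remaining question is computational. Insertion encoders keep the sample and solve a batch problem for each individual. It would be useful to know for which classes the guarantee of Theorem 2.2 can be reached in polynomial time.

## 6 Appendix - Proofs of Results

We write $r_n$ for $r_n(\mathcal F)$ and $[n]$ for $\{1,\dots,n\}$. By Jensen's inequality, $r_n$ is nonincreasing and $nr_n$ is nondecreasing. In particular $r_k\le2r_n$. We use symmetrization, the contraction principle and the bounded differences inequality in their standard forms [26]. In the lower bounds, conditioning on the sample includes conditioning on the learner's own randomness.

### 6.1 Proof of Theorem 2.1

Let $\theta_1,\theta_2,\dots$ be independent uniform signs. Define $S_0=0$ and
$$
S_m=\sup_{u_j,v_j\in\mathcal Z}\mathbb E\Big\|\sum_{j=1}^m\theta_j(\delta_{u_j}-\delta_{v_j})\Big\|_{\mathcal F}.
$$
This sequence is nondecreasing, and symmetrization gives $nr_n\le S_n$.

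Repeat each pair $a$ times. A sum of $a$ signs is distributed as a uniform sign times an independent magnitude, whose mean is at least $\sqrt{a/2}$ by Khintchine's inequality [28]. Jensen's inequality in the magnitudes gives $S_{am}\ge\sqrt{a/2}\,S_m$. Set $N=64n$. Taking $a=64$, and then $a=\lfloor N/m\rfloor\ge N/(2m)$, we get
$$
S_N\ge\sqrt{32}\,S_n,\qquad S_m\le2\sqrt{m/N}\,S_N\quad(0\le m\le N).\tag{3}
$$

**Construction.** Choose $N$ pairs $(u_j,v_j)$ that attain at least $0.99\,S_N$. With $\gamma=1/100$ and random $\theta$, let
$$
\mu_0=\frac1{2N}\sum_{j=1}^N(\delta_{u_j}+\delta_{v_j}),\qquad \mu_1=\mu_0+\frac\gamma{2N}\sum_{j=1}^N\theta_j(\delta_{u_j}-\delta_{v_j}).\tag{4}
$$
Moving mass $\gamma/2$ of group $1$ makes the two laws equal, so $\mathcal L^\perp\le\gamma/4$.

Let $q_u$ be the average over $j$ of the probability that $\hat t_1$ alters $u_j$. Define $q_v$ likewise, and put $q=(q_u+q_v)/2$. Then $\mathcal L(\hat t)\ge(1-\gamma)q/2$. Averaging the hypothesis over $\theta$ gives
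$$
\mathbb Eq\le\frac{2(1/400+1/200)}{0.99}\le\frac1{64}.\tag{5}
$$

**Unobserved signs.** The points $u_j,v_j$ need not be distinct. We therefore generate each observation together with its label, which records its index $j$ and whether it was drawn as $u_j$ or $v_j$. Condition on the labelled sample, which fixes $\hat t$. Let $U$ be the set of indices absent from the sample of group $1$. At most $n$ indices lie outside $U$. The signs $(\theta_j)_{j\in U}$ remain independent, uniform, and independent of the other signs.

The measure $\mu_1\hat t_1-\mu_0\hat t_0$ is the sum of a term that does not involve these signs and of $\frac\gamma{2N}Y$, where
$$
Y=\sum_{j\in U}\theta_j\big(\hat t_1(u_j)-\hat t_1(v_j)\big).
$$
Since $Y$ is symmetric, the conditional expectation of $\Delta_{\mathcal F}(\hat t)$ is at least $\frac\gamma{2N}\mathbb E_\theta\|Y\|_{\mathcal F}$.

**Altered points.** Draw $Z_j\sim\hat t_1(u_j)$ independently, and let $M$ count the $j\in U$ with $Z_j\ne u_j$. Its mean is at most $Nq_u$. By Jensen's inequality and (3),
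$$
\mathbb E_\theta\Big\|\sum_{j\in U}\theta_j\big(\hat t_1(u_j)-\delta_{u_j}\big)\Big\|_{\mathcal F}
\le\mathbb E_{\theta,Z}\Big\|\sum_{j\in U}\theta_j(\delta_{Z_j}-\delta_{u_j})\Big\|_{\mathcal F}
\le\mathbb E_ZS_M\le2\sqrt{q_u}\,S_N.
$$
The same holds for the $v_j$. The triangle inequality now gives
$$
\mathbb E_\theta\|Y\|_{\mathcal F}\ge0.99\,S_N-S_n-2(\sqrt{q_u}+\sqrt{q_v})S_N\ge(0.81-4\sqrt q)\,S_N.
$$
By (5), $\mathbb E\sqrt q\le1/8$. Averaging over the sample and using (3),
$$
\mathbb E\,\Delta_{\mathcal F}(\hat t)\ge\frac{0.31\,\gamma}{2N}S_N\ge\frac{0.31\sqrt{32}}{200\cdot64}\,r_n\ge10^{-4}r_n.
$$
Some value of $\theta$ attains at least this average. ∎

### 6.2 Proof of Theorem 2.2

For every $\eta>0$ there is a universally measurable map $A$ with values in $\mathcal C$ and batch loss at most $V(B)+\eta$. This is the measurable selection theorem for Borel minimization problems [27, Proposition 7.50], which also allows the feasible set to depend on $B$. We take $\eta=1/(10n)$, or $\eta=0$ when the minimum is over finitely many candidates.

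Write $W\preceq(a,v)$ if $\mathbb E\exp(\lambda(W-a))\le\exp(\lambda^2v^2/2)$ for all $\lambda\ge0$. We use four facts about this relation.

- It implies $\mathbb EW\le a$ and $\mathbb P(W\ge a+u)\le\exp(-u^2/(2v^2))$ for $u\ge0$.
- It is preserved by averages of arbitrarily dependent variables, by convexity.
- If $W\preceq(a,v)$ and $W'\preceq(a',v')$, then $W+W'\preceq(a+a',v+v')$, by Hölder's inequality.
- If $W$ is a function of independent variables with bounded differences $c_i$, then $W\preceq\big(\mathbb EW,\frac12(\sum c_i^2)^{1/2}\big)$.

Let $I=(I_0,I_1)$ be independent uniform injections $[k]\to[n]$, and let $B_I=(x_{s,I_s(j)})$ be the corresponding batch. For a fixed sample, define two measures on $\mathcal X\times\mathcal Z$. The first, $P_s$, is the law of $(X,Z)$ with $X\sim\mu_s$ and $Z\sim\hat t_s(X)$. The second is
$$
\hat P_s=\mathbb E_I\,\frac1k\sum_{j=1}^k\delta_{(x_{s,I_s(j)},\,A_{s,j}(B_I))}.\tag{6}
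$$

**Lemma 6.1.** *Let $\hat t$ be the insertion encoder of any measurable map $A$ from batches to assignments. Let $\Phi$ be a countable class of Borel functions $\mathcal X\times\mathcal Z\to[0,1]$, and let $\varphi\in\Phi$. Then*
$$
\|\hat P_s-P_s\|_\Phi\preceq\Big(r_k(\Phi),\frac1{2\sqrt k}\Big),\qquad \pm\int\varphi\,d(\hat P_s-P_s)\preceq\Big(0,\frac1{2\sqrt k}\Big).
$$
*The same holds when there is only one group.*

*Proof.* Fix $s$ and let $J$ be uniform on $[k]$. The *context* $\xi$ consists of $J$ and all entries of $I$ except $I_s(J)$. It is a list of indices, independent of the sample. Let $U_\xi$ be the set of indices of group $s$ that do not occur in $\xi$. It has $m=n-k+1\ge k$ elements.

Let $t_\xi(x)$ be entry $(s,J)$ of the output of $A$ when $x$ occupies position $(s,J)$ and the other positions are filled according to $\xi$. Let $Q^\xi$ be the law of $(X,t_\xi(X))$ for $X\sim\mu_s$. Definition 2.4 says that $P_s=\mathbb E_\xi Q^\xi$.

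Given $\xi$, the index $I_s(J)$ is uniform on $U_\xi$, and $A_{s,J}(B_I)=t_\xi(x_{s,I_s(J)})$. Grouping the terms of (6) by context therefore gives
$$
\hat P_s-P_s=\mathbb E_\xi\big(Q^\xi_m-Q^\xi\big),\qquad Q^\xi_m=\frac1m\sum_{i\in U_\xi}\delta_{(x_{s,i},\,t_\xi(x_{s,i}))}.\tag{7}
$$

Fix $\xi$ and condition on the sample points that it indexes. This fixes $t_\xi$ and $Q^\xi$. The points $(x_{s,i})_{i\in U_\xi}$ are still independent with law $\mu_s$, so $Q^\xi_m$ is the empirical measure of $m$ independent draws from $Q^\xi$. The bounded differences inequality gives
$$
\|Q^\xi_m-Q^\xi\|_\Phi\preceq\Big(r_m(\Phi),\frac1{2\sqrt m}\Big),\qquad \pm\int\varphi\,d(Q^\xi_m-Q^\xi)\preceq\Big(0,\frac1{2\sqrt m}\Big).
$$
These hold conditionally, hence unconditionally. Average over $\xi$, using (7), the triangle inequality and $m\ge k$. The argument did not use the number of groups. ∎

**Lemma 6.2.** *Let $t$ be an encoder. Draw independent pairs $(b_{s,j},z_{s,j})$ with $b_{s,j}\sim\mu_s$ and $z_{s,j}\sim t_s(b_{s,j})$. If $\mathbb P(z\in\mathcal C)\ge p>0$, then*
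$$
\mathbb EV(B)\le\mathcal L(t)+\min\Big\{1-p,\ \sqrt{\log(1/p)/k}\Big\}.
$$

*Proof.* Let $W=V(B)-\frac1{2k}\sum_{s,j}\ell(b_{s,j},z_{s,j})$, so that $\mathbb EW=\mathbb EV(B)-\mathcal L(t)$. We have $W\le1$ always, and $W\le0$ when $z\in\mathcal C$. This gives the first bound.

Since $\mathcal C$ does not depend on $B$, changing one entry of $B$ changes $V$ by at most $1/(2k)$. So $W$ has bounded differences $1/k$ in $2k$ independent pairs. If $\mathbb EW>0$, then $p\le\mathbb P(W\le0)\le\exp(-k(\mathbb EW)^2)$. This gives the second bound. ∎

**Disparity.** Regard each $f\in\mathcal F$ as a function of $(x,z)$. Every assignment $A(B_I)$ satisfies (2), so $\|\hat P_1-\hat P_0\|_{\mathcal F}\le\alpha+4r_k$. Moreover,
$$
\Delta_{\mathcal F}(\hat t)\le\|\hat P_1-\hat P_0\|_{\mathcal F}+\sum_s\|\hat P_s-P_s\|_{\mathcal F}.\tag{8}
$$
Lemma 6.1 gives $\Delta_{\mathcal F}(\hat t)\preceq(\alpha+6r_k,k^{-1/2})$.

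**Loss.** By (6),
$$
\mathcal L(\hat t)\le\mathbb E_IV(B_I)+\eta+\frac12\sum_s\int\ell\,d(P_s-\hat P_s).
$$
For each $I$, the batch $B_I$ has the law of $B$ in Lemma 6.2, so $V(B_I)\preceq(\mathbb EV(B),(8k)^{-1/2})$. With Lemma 6.1 we obtain
$$
\mathcal L(\hat t)\preceq\big(\mathbb EV(B)+\eta,\ k^{-1/2}\big).\tag{9}
$$
Both (8) and (9) hold for every choice of $\mathcal C$.

Now let $\Delta_{\mathcal F}(t)\le\alpha$, and draw $z$ as in Lemma 6.2. The norm in (2) is at most $\alpha$ plus two empirical deviations, whose sum has mean at most $2r_k$. By Markov's inequality, $\mathbb P(z\in\mathcal C)\ge1/2$. Apply Lemma 6.2 and take the infimum over $t$:
$$
\mathbb EV(B)+\eta\le\mathcal L_\alpha(\mathcal F)+\sqrt{\log2/k}+\eta\le\mathcal L_\alpha(\mathcal F)+k^{-1/2}.
$$
All claims follow, since $k\ge n/2$ and $r_k\le2r_n$. ∎

### 6.3 Proofs of Corollaries 2.1, 2.2 and 3.1

*Corollary 2.1.* By Theorem 2.2, it suffices that $12r_n\le\varepsilon$ and $n\ge2/\varepsilon^2$. By Theorem 2.1 and $\mathcal L_0(\mathcal F)\le\mathcal L^\perp$, it is necessary that $r_n\le10^4\varepsilon$ when $\varepsilon\le1/200$. Part 1 follows because $r_n\to0$ if and only if the fat-shattering dimension is finite at every scale [24].

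Part 2 follows from the classical estimate $r_n=\Theta(\min\{1,\sqrt{v/n}\})$. Its upper bound is in [26, Chapter 13]. Its lower bound comes from taking $Q$ uniform on a shattered set, where $\|Q_n-Q\|_{\mathcal F}$ is the total variation distance. ∎

*Corollary 2.2.* Let $\mathcal C$ consist of the arrays with
$$
\Big|\frac1k\sum_j\big(f(z_{1,j})-f(z_{0,j})\big)\Big|\le\alpha+\sqrt{\frac{b(f)+2}k}\qquad\text{for all }f\in\mathcal F.
$$
By Hoeffding's inequality, the outputs of an encoder with $\Delta_{\mathcal F}\le\alpha$ violate this with probability at most $\sum_f2\exp(-b(f)-2)\le1/2$. Lemma 6.2 and (9) give the loss bound.

For each $f$, Lemma 6.1 shows that $\pm\int f\,d(P_1-\hat P_1-P_0+\hat P_0)\preceq(0,k^{-1/2})$. Hence, except with probability $\beta2^{-b(f)}$,
$$
\Delta(f,\hat t)\le\alpha+\sqrt{\frac{2(b(f)+2)}n}+2\sqrt{\frac{b(f)+\log(2/\beta)}n}.
$$
Each of the last two terms is at most $2\sqrt{(b(f)+\log(4/\beta))/n}$. A union bound over $f$ finishes the proof. ∎

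*Corollary 3.1.* Let $\mathcal F$ consist of the functions $u\mapsto\mathbb P(u+\sigma G\in E)$, with $E$ in a countable algebra generating the Borel sets. Then $\Delta_{\mathcal F}$ equals $\Delta^*$ of the released representation. The density $p_u$ of $\mathcal N(u,\sigma^2I_d)$ relative to $\nu=\mathcal N(0,\sigma^2I_d)$ satisfies $\int p_u^2\,d\nu=\exp(\|u\|^2/\sigma^2)$. As in [1], Cauchy–Schwarz gives
$$
\mathbb E\|Q_n-Q\|_{\mathcal F}\le\frac12\Big(\frac1n\int\operatorname{Var}_{u\sim Q}\big(p_u(y)\big)\,\nu(dy)\Big)^{1/2}\le\frac{\exp(R^2/(2\sigma^2))}{2\sqrt n}.
$$
Apply Theorem 2.2. ∎

### 6.4 Covering Radii of Convex Sets

**Lemma 6.3.** *Let $\mathcal X$ be as in Section 3.2, and let $M,K\ge1$ be integers. Then $1/(2M)\le e_M\le1$ and $e_{KM}\ge e_M/(16K)$. Moreover, with $h=e_M/16$, there are $M$ pairs $(u_j,v_j)$ in $\mathcal X$ such that $\|u_j-v_j\|=h$ and points from different pairs are at least $4h$ apart.*

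*Proof.* The set $\mathcal X$ contains segments of length arbitrarily close to $1$, and a ball of radius $r$ covers length at most $2r$ of a segment. This gives $e_M\ge1/(2M)$. The diameter gives $e_M\le1$.

Choose $u_1,\dots,u_M$ greedily, at mutual distances above $e_M/2$. Each $u_j$ is at distance above $1/3$ from some point of $\mathcal X$. By convexity, $\mathcal X$ contains a segment of length $e_M/8$ starting at $u_j$. These segments are at least $e_M/4$ apart. Take $v_j$ to be the midpoint of the $j$th segment.

Finally, put $K+1$ equally spaced points on each segment. This gives more than $KM$ points at mutual distances at least $e_M/(8K)$. For any $KM$ centers, two of these points share a nearest center, so $e_{KM}\ge e_M/(16K)$. ∎

### 6.5 Upper Bounds in Theorems 3.1 and 3.2

*Theorem 3.1.* Let $M=\lfloor k\varepsilon^2/16\rfloor$. If $M=0$, then $N\le32$ and $e_N\ge1/64$, so a constant encoder suffices. Otherwise, choose at most $M$ codewords in $\mathcal X$ with covering radius at most $2e_M$. Let $\mathcal C$ be the arrays of codewords whose two rows have empirical measures within $\varepsilon/2$ in total variation.

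The class of all sets of codewords has $r_k\le\frac12\sqrt{M/k}\le\varepsilon/8$. By (8) and Lemma 6.1, $\mathbb E\,\Delta^*(\hat t)\le3\varepsilon/4$.

Let $t$ be any encoder with $\Delta^*(t)=0$. Let $(X,Z)$ be its input and output when the group is uniform. Put $Z'=\mathbb E[X\mid Z]\in\mathcal X$, and let $Z''$ be a codeword nearest to $Z'$. Since $Z''$ is a function of $Z$, it is perfectly fair. By orthogonality,
$$
\mathbb E\|X-Z''\|^2=\mathbb E\|X-Z'\|^2+\mathbb E\|Z'-Z''\|^2\le\mathcal L(t)+4e_M^2.
$$

On a random batch, the empirical total variation distance between the two rows of outputs $Z''$ has mean at most $\varepsilon/4$. By bounded differences, it exceeds $\varepsilon/2$ with probability at most
$$
\exp(-k\varepsilon^2/16)\le\exp(-M)\le M^{-2}\le4e_M^2.
$$
Lemma 6.2 and (9), with $\eta=0$, give $\mathbb E\,\mathcal L(\hat t)\le\mathcal L^\perp+8e_M^2$. Finally, $N\le32(M+1)+1\le65M$, so $e_M\le Ce_N$ by Lemma 6.3. ∎

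*Theorem 3.2, part 1.* The measures $\hat P_0$ and $\hat P_1$ have the same marginal on $\mathcal Z$. So (8) and Lemma 6.1 give $\mathbb E\,\Delta_{\mathcal F}(\hat t)\le2r_k\le4r_n$ for every class.

Let $W_2$ denote the quadratic Wasserstein distance. We have
$$
\tfrac12\big(\|x_0-z\|^2+\|x_1-z\|^2\big)\ge\tfrac14\|x_0-x_1\|^2,
$$
with equality at the midpoint. Hence $V(B)=\frac14W_2^2(\mu_{0,k},\mu_{1,k})$, where $\mu_{s,k}$ is the empirical measure of row $s$. For any perfectly fair encoder, we can couple the two groups through a common output, which gives $\mathcal L^\perp\ge\frac14W_2^2(\mu_0,\mu_1)$.

Chizat et al. [25, Theorem 2] prove that, for measures on a subset of $\mathbb R^d$ of diameter $1$ and $d\ge5$,
$$
\mathbb E\big|W_2^2(\mu_{0,k},\mu_{1,k})-W_2^2(\mu_0,\mu_1)\big|\le C_dk^{-2/d}.
$$
The claim follows from (9) with $\eta=0$. ∎

### 6.6 Lower Bounds in Theorems 3.1 and 3.2

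**Common construction.** Take the $M$ pairs of Lemma 6.3. Define $\mu$ by (4), with $M$ in place of $N$, uniform signs $\theta$, and $\gamma\le1/16$. Below, $x$ and $y$ range over the $2M$ points, $x'$ is the partner of $x$, and $\operatorname{av}_x$ is the uniform average. Put $\sigma_{u_j}=\theta_j$ and $\sigma_{v_j}=-\theta_j$, so that $\mu_1(\{x\})=(1+\gamma\sigma_x)/(2M)$. Moving mass within pairs gives $\mathcal L^\perp\le\gamma h^2/4$.

Let $\pi(z)$ be the nearest of the $2M$ points to $z$, with a fixed rule for ties. Let $K_s(y\mid x)$ be the probability that $\pi(Z)=y$ when $Z\sim\hat t_s(x)$. Define
$$
q_x=1-K_1(x\mid x),\qquad \omega_x=\sum_s\big(1-K_s(x\mid x)-K_s(x'\mid x)\big),
$$
and let $q$ and $\omega$ be their averages over $x$. Since $\|x-z\|\ge\frac12\|x-\pi(z)\|$,
$$
\mathcal L(\hat t)\ge(1-\gamma)h^2\max\{q/8,\ 2\omega\}.
$$
It suffices to prove that
$$
\mathbb Eq\ge1/4\quad\text{or}\quad\mathbb E\omega\ge1/64.\tag{10}
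$$
Indeed, the excess loss averaged over $\theta$ is then at least $h^2\big((1-\gamma)/32-\gamma/4\big)\ge7h^2/512\ge c\,e_M^2$.

The likelihood of the sample factorizes over the pairs, so the $\theta_j$ are conditionally independent given $\mathcal D_n$. Put $m_x=\mathbb E[\sigma_x\mid\mathcal D_n]$.

*Theorem 3.1.* Take $\gamma=16\varepsilon$ and $M=2560N$, so that $\tau=n\gamma^2/M\le1/10$. Let $D_j$ be the number of observations of group $1$ at $u_j$ minus the number at $v_j$. Bayes' rule gives $m_{u_j}=\tanh(D_j\operatorname{artanh}\gamma)$. Since $\mathbb ED_j^2\le n/M+n^2\gamma^2/M^2$ and $(\operatorname{artanh}\gamma)^2\le2\gamma^2$,
$$
\mathbb Em_x^2\le2(\tau+\tau^2)\le1/4.
$$

The supremum defining $\Delta^*$ allows a processor that depends on $\theta$ and on the sample. Take $f(z)=(2+\sigma_{\pi(z)}-m_{\pi(z)})/4$. Then
$$
4\Delta^*(\hat t)\ge\operatorname{av}_x\sum_y\big[(1+\gamma\sigma_x)K_1(y\mid x)-K_0(y\mid x)\big](\sigma_y-m_y).
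$$
Given the sample, the kernels are fixed and $\sigma_y-m_y$ is centered. Its covariance with $\sigma_x$ is $1-m_x^2$ for $y=x$, the negative of this for $y=x'$, and zero otherwise. The conditional expectation of the right side is therefore
$$
\gamma\operatorname{av}_x\big[(1-m_x^2)\big(K_1(x\mid x)-K_1(x'\mid x)\big)\big]\ge\gamma\big(1-\operatorname{av}_xm_x^2-2q\big).
$$
Hence $\gamma/4=4\varepsilon\ge\gamma(3/4-2\mathbb Eq)$, which gives (10). Lemma 6.3 gives $e_M\ge c\,e_N$. ∎

*Theorem 3.2, part 2.* Take $\gamma=1/16$ and $M=512n$. For each $\theta$, the classifier $f_\theta(z)=(1+\sigma_{\pi(z)})/2$ does not depend on the sample. We have $2\Delta(f_\theta,\hat t)\ge\operatorname{av}_xT_x$, where
$$
T_x=\sum_y\big[(1+\gamma\sigma_x)K_1(y\mid x)-K_0(y\mid x)\big]\sigma_y.
$$

Suppose that the sample of group $1$ misses the pair of $x$. Then $m_x=m_{x'}=0$, and
$$
\mathbb E[T_x\mid\mathcal D_n]=\gamma\big(K_1(x\mid x)-K_1(x'\mid x)\big)+\sum_y\big(K_1(y\mid x)-K_0(y\mid x)\big)m_y\ge\gamma(1-2q_x)-\omega_x.
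$$
The remaining points form a fraction at most $n/M$. They satisfy $T_x\ge-3\ge\gamma(1-2q_x)-\omega_x-4$. Therefore
$$
\frac1{128}\ge\gamma(1-2\mathbb Eq)-\mathbb E\omega-\frac{4n}M.
$$
Both $1/128$ and $4n/M$ equal $\gamma/8$. So $2\gamma\,\mathbb Eq+\mathbb E\omega\ge3\gamma/4$, which implies (10). Lemma 6.3 gives $e_M\ge c\,e_n$. ∎

### 6.7 Proof of Theorem 4.1

*Part 1.* Choosing one of $x_{0,i},x_{1,i}$ at random for each $i$ gives $n$ independent draws from $\bar\mu$. We treat them as a single group, so the insertion encoder is blind.

Let $\Phi=\{\hat w(x)f(z):f\in\mathcal F\}$. For a blind encoder $t$, let $P^t$ be the joint law of input and output under $\bar\mu$. Since $\Delta(f,t)=2|\int w(x)f(z)\,dP^t|$,
$$
\big|\Delta_{\mathcal F}(t)-2\|P^t\|_\Phi\big|\le2\kappa.\tag{11}
$$
Symmetrization and the contraction principle remove the multipliers $\hat w$. Centering each $f$ and undoing the symmetrization then gives
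$$
r_k(\Phi)\le2\sup_Q\mathbb E\Big\|\frac1k\sum_{j=1}^k\theta_j\delta_{Z_j}\Big\|_{\mathcal F}\le4r_k+\frac2{\sqrt k}=:\rho,
$$
where the $Z_j$ are independent with law $Q$.

Put $a=\alpha/2+\kappa+\rho+\sqrt{2\log n/k}$. Let $A$ minimize the average batch loss, to within $\eta$, subject to $\|\frac1k\sum_j\delta_{(b_j,z_j)}\|_\Phi\le a$. If no assignment is feasible, $A$ returns a constant one.

By (11) and bounded differences, the outputs of any blind $t$ with $\Delta_{\mathcal F}(t)\le\alpha$ are feasible with probability at least $1-1/n$. Hence the measure $\hat P$ of (6) satisfies
$$
\mathbb E\|\hat P\|_\Phi\le a+\frac1n,\qquad \mathbb E\int\ell\,d\hat P\le\mathcal L^{\rm bl}_\alpha(\mathcal F)+\frac2n.
$$
Lemma 6.1, applied to $\ell$ and to $(1+\Phi)/2$, gives $\mathbb E\,\mathcal L(\hat t)=\mathbb E\int\ell\,d\hat P$ and $\mathbb E\|P^{\hat t}\|_\Phi\le a+1/n+\rho$. Now use (11) and $r_k\le2r_n$.

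*Part 2.* Let $N=36n$, $\mathcal X=[2N]\cup\{\star,o\}$, $\mathcal Z=\{0,1\}$ and $\mathcal F=\{z\mapsto z\}$. Set $\ell(i,0)=1/2$ for $i\in[2N]$, set $\ell(\star,1)=1$, and let all other losses be zero. For a uniformly random $N$-element set $H\subset[2N]$, let
$$
\mu_1=(1-\kappa)\delta_o+\kappa\operatorname{Unif}(H),\qquad \mu_0=(1-\kappa)\delta_o+\frac\kappa2\operatorname{Unif}([2N]\setminus H)+\frac\kappa2\delta_\star.
$$
The score $\hat w=0$ has error $\kappa$.

For a blind encoder, let $p_1,p_0,p_\star$ be the average probabilities of output $0$ on $H$, on $[2N]\setminus H$, and at $\star$. Then
$$
\mathcal L=\kappa\Big(\frac{p_1}4+\frac{p_0}8+\frac{1-p_\star}4\Big),\qquad \Delta_{\mathcal F}=\kappa\Big|\frac{p_0+p_\star}2-p_1\Big|.
$$
The choice $(p_1,p_0,p_\star)=(1/2,0,1)$ shows that $\mathcal L^{\rm bl}_0(\mathcal F)\le\kappa/8$. Dropping the absolute value shows that every blind encoder has
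$$
\mathcal L+\tfrac12\Delta_{\mathcal F}\ge\frac\kappa4\big(1-(p_1-p_0)\big).
$$

Let $h_s\le n$ be the number of distinct points of $[2N]$ observed in group $s$. Given the sample, $H$ is uniform among the sets consistent with it. Thus
$$
\mathbb E[p_1-p_0\mid\mathcal D_n]\le\frac1N\sum_{i=1}^{2N}\big|2\,\mathbb P(i\in H\mid\mathcal D_n)-1\big|=\frac{h_0+h_1+|h_0-h_1|}N\le\frac1{18}.
$$
The quantity in the theorem, averaged over $H$, is at least $\kappa(17/72-1/8)=\kappa/9$. ∎
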